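# The Price of a Causal Proxy: A Dichotomy for Learning Neural Causal Models

Claude

*Autonomous unpublished manuscript*

## Abstract

A neural causal model (NCM) estimates a causal effect in two steps. A generative network wired according to the causal diagram is fitted to the observational distribution, and the intervention is then performed in the fitted network. With unlimited size and perfect optimization, this recovers every effect that the do-calculus identifies (Xia et al., 2021). In this paper, we determine, for every diagram and every identifiable effect, whether the fit can be carried out efficiently as the domains of the variables grow. The analyst may add any edges that keep the effect identifiable. Exactly one of two cases occurs: either some valid architecture is an autoregressive model and can be fitted in polynomial time, or every valid architecture is NP-hard to fit. Hardness holds even when the distribution is positive, given as a table, and generated by a small NCM. For high-dimensional variables, it holds at constant total variation error. In the hard case, moreover, all efficiently samplable compatible distributions have polynomial-size NCMs if and only if NEXP ⊆ P/poly. For a single treatment, the boundary is the criterion of Tian and Pearl, so back-door and front-door effects are easy and the napkin effect is hard. The proof shows that the mechanisms of a fitted model must act as the provers of a zero-knowledge proof.

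## 1 Introduction

Much of the appeal of neural networks comes from pairing two properties: they can represent any function, and they can often be trained at scale. Xia, Lee, Bengio, and Bareinboim [20] carried the first property over to causal inference. Their *$\mathcal G$-constrained NCM* has one network per variable, whose inputs are dictated by a causal diagram $\mathcal G$. It can represent any discrete structural causal model (SCM) with that diagram. Once it matches the observational distribution, it serves as a *proxy* for the true SCM, and every identifiable effect can be read from it by mutilation. Their stated aim was a method that keeps the validity of the do-calculus and scales to high-dimensional domains. We ask for which effects this aim can be met.

For concreteness, consider the napkin diagram, one of the benchmarks of [20]:
$$W\to R\to X\to Y,\qquad X\leftrightarrow W\leftrightarrow Y. \tag{1}$$
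The effect of $X$ on $Y$ is a ratio of two sums of observational probabilities, and is easy to estimate. A proxy has a harder job. Its networks for $X$ and $W$ share noise, but each has an input that the other cannot see. This is the position of two provers who agree on a strategy and are then questioned in separate rooms. In a zero-knowledge proof, the distribution of their answers is easy to write down, yet producing it from separate rooms requires a solution to a hard problem. We show that this obstacle is present in (1), and that whenever it can be avoided, an efficient proxy exists.

Work following [20] has extended NCMs to counterfactuals [21], proved consistency for continuous variables [16], and improved the estimation of bounds [23]. The practical difficulty of jointly training confounded mechanisms has also been noted [13]. Known hardness results concern inference in a given model [22], satisfiability in causal languages [18], and membership in correlation polytopes [12]. The last is closest to our work. It concerns particular marginal problems, and does not tell us which causal effects require solving such a problem. Efficient algorithms that do not fit an SCM on the given diagram are known under positivity and sparsity conditions [4].

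Our contributions are the following.

1. [Sec. 2] We define *sequential* architectures, which are fitted autoregressively (Thm. 1), and a graphical pattern called a *trap*. We prove that every identifiable effect either has a sequential architecture or has a trap in all of its architectures (Thm. 2). For one treatment, the criterion takes a familiar form (Corol. 1).
2. [Sec. 3] We prove that a trap makes fitting NP-hard, whatever the training algorithm and whatever the polynomial size of the networks (Thm. 3).
3. [Sec. 4] We prove that, given a trap, the polynomial-size version of the expressiveness theorem of [20] is equivalent to NEXP ⊆ P/poly, even for observational distributions (Thm. 4).

Several ingredients are borrowed. Two-prover zero knowledge is due to [2], and our two protocols adapt the shared colorings of [5] and the one-bit questions of [11]. Using a confounded variable as a prover's question is an idea of Fritz [7], and passing differences along bidirected paths appears in [15]. The recomputation in Thm. 1 underlies the equivalence rules of [6, 8]. What we call a free vertex is called primal fixable in [3]. All proofs are in Appendix A.

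### 1.1 Preliminaries

A diagram $\mathcal G$ is an acyclic graph on $\mathbf V$, $|\mathbf V|=n$, with directed and bidirected edges. We write $\mathcal G[\mathbf W]$ for an induced subgraph. Vertices joined by a bidirected edge are *spouses*. A set is *connected* if its own bidirected edges connect it, and the *c-components* of a graph are its maximal connected sets. A bidirected path is *chordless* if no two nonconsecutive vertices are spouses. A *sink* of a set is a member with no child in the set. Every vertex is its own ancestor and descendant.

A *$\mathcal G$-model* is an SCM with one independent latent variable for each maximal bidirected clique. Each mechanism reads the parents of its variable and the latents of the cliques containing it [20, Def. 7]. A distribution is *compatible* with $\mathcal G$ if a $\mathcal G$-model generates it.

A *$\mathcal G$-NCM* is a $\mathcal G$-model whose latents are tuples of independent uniform integers and whose mechanisms are Boolean circuits. Its *size* is its description length. Up to polynomial factors, this is the same as using finite-precision feedforward networks of any depth and width.

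Throughout, the diagram is fixed and the finite domains of the variables grow. We write $N$ for the number of joint states. The *error* of a model is the total variation distance between its observational distribution and the target $P$.

For a query $Q=P(\mathbf y\mid do(\mathbf x))$, let $\mathbf D$ be the set of ancestors of $\mathbf Y$ in $\mathcal G[\mathbf V\setminus\mathbf X]$, and let $\mathbf T=\mathbf V\setminus\mathbf D$. We use the hedge criterion in the following form.

**Fact 1** ([9, 15]). $Q$ is identifiable from $\mathcal G$ if and only if no connected set that meets $\mathbf T$ has all its sinks in a single c-component of $\mathcal G[\mathbf D]$. ■

## 2 Proxy Architectures and the Dichotomy Theorem

An analyst who finds a $\mathcal G$-NCM hard to train may give the networks more inputs, provided the answer remains correct. We allow for this from the start.

**Definition 1** (Valid Architecture). Let $Q$ be identifiable from $\mathcal G$. A *valid architecture* for $Q$ is a diagram $\mathcal G'$ on $\mathbf V$ containing all edges of $\mathcal G$, together with a set $\mathbf X'$, $\mathbf X\subseteq\mathbf X'\subseteq\mathbf T$, such that $P(\mathbf y\mid do(\mathbf x'))$ is identifiable from $\mathcal G'$. ■

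The true SCM is also a $\mathcal G'$-model, and in it, fixing $\mathbf X'\setminus\mathbf X$ has no effect on $\mathbf Y$ once $\mathbf X$ is fixed. Hence any $\mathcal G'$-NCM that matches $P>0$ returns $Q$ when $\mathbf X'$ is mutilated. The choice made in [20] is $(\mathcal G,\mathbf X)$.

### 2.1 A Family of Architectures That Are Easy to Fit

**Definition 2** (Sequential Diagram). A diagram is *sequential* if it has a topological order in which each vertex, together with all later vertices that are not its children, forms a bidirected clique. ■

**Theorem 1** (Autoregressive Fitting). Let $\mathcal G'$ be sequential with order $V_1,\dots,V_n$, and let $P$ be any distribution. From circuits of total size $s$ that sample each $P(V_i\mid v_1,\dots,v_{i-1})$, one can assemble a $\mathcal G'$-NCM of size $O(s)$ with error zero. In particular, error $\varepsilon$ can be reached from samples, with high probability, in time $\mathrm{poly}(N,1/\varepsilon)$. ■

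In words, a mechanism in a sequential diagram either sees an earlier variable or can recompute it. In the front-door diagram, for example, $Y$ recomputes $X$ from the noise they share.

### 2.2 The Obstruction

**Definition 3** (Trap). A *trap* lies in an induced subgraph, in which all of the following relations are evaluated. It consists of a vertex $R$ and a chordless bidirected path
$$C\leftrightarrow\cdots\leftrightarrow B\leftrightarrow\cdots\leftrightarrow E$$
with interior vertex $B$. The other interior vertices, if any, are called *pads*. We require that $C$ is a proper descendant of $R$, that no pad is a descendant of $R$, that $E$ has no children, and that one of the following holds.

- **Type I.** $R=B$, and $E$ is not a descendant of $B$.
- **Type II.** $R$ is off the path, is not an ancestor of $B$, and has no spouse on the path except possibly $E$. The vertex $B$ has no child on the path. At most one of the edges $B\to R$ and $R\leftrightarrow E$ is present.

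The trap is *adaptive* if it has type I or if $B\to R$. ■

The napkin (1) is an adaptive trap of type II, with $(C,B,E)=(X,W,Y)$. The next result shows that traps are the only obstruction.

**Theorem 2** (Dichotomy). For every diagram $\mathcal G$ and every query $Q$ identifiable from $\mathcal G$, exactly one of the following holds:

(i) some valid architecture for $Q$ is sequential;

(ii) every valid architecture for $Q$ contains a trap. ■

**Corollary 1** (Single Treatment). If $\mathbf X=\{X\}$, case (ii) holds if and only if a bidirected path within the ancestors of $\mathbf Y$ joins $X$ to one of its children. ■

The absence of such a path is the sufficient condition for identifiability given by Tian and Pearl [17]. Thus every single-treatment effect that the do-calculus identifies beyond their condition falls in case (ii). Of the four identifiable benchmarks in [20], the back-door, front-door, and M diagrams are in case (i), and the napkin is in case (ii).

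With several treatments, even a simple estimand can fall in case (ii). Consider
$$X_1\to Y_1,\qquad X_2\to Y_2,\qquad Y_1\leftrightarrow X_2\leftrightarrow X_1\leftrightarrow Y_2 .$$
Here $P(y_1,y_2\mid do(x_1,x_2))=P(y_1\mid x_1)P(y_2\mid x_2)$. In any valid architecture, $\mathbf V$ is connected and has no sink among the treatments, so Lemma 4 below supplies a trap.

## 3 The Neural Fitting Problem

We now turn to what a trap does to training. A *learner* is any randomized algorithm that outputs a $\mathcal G'$-NCM, and it must reach the stated error with probability at least $1/2$. The size of its output is limited only by its running time.

**Theorem 3** (Hardness of Fitting). There is an absolute constant $\varepsilon_0>0$ with the following property. Let $\mathcal G'$ contain a trap, and let $P$ range over the positive distributions generated by $\mathcal G'$-NCMs of size at most $s$. Unless NP = RP:

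(a) no learner reaches error $\varepsilon$ in time $\mathrm{poly}(s,N,1/\varepsilon,1/\min P)$, even given the exact table of $P$;

(b) no learner reaches error $\varepsilon_0$ in time $\mathrm{poly}(s)$, even given circuits of size at most $s$ that evaluate and sample the conditional distribution of each variable given each set of variables. ■

Part (a) separates proxies from the do-calculus. For a fixed diagram, an identification formula is a fixed expression in sums, products, and ratios of positive numbers. It magnifies small relative errors by a constant factor, so the plug-in estimator succeeds within the resources allowed in (a). By Thms. 1–3, and unless NP = RP, a valid proxy can be fitted within those resources exactly in case (i).

The theorem covers both the min–max procedure of [20, Alg. 1] and the hybrid procedure of [20, Alg. 4], since each must match $P$. Part (b) shows that having a perfect conventional generative model of the data does not help.

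## 4 The Neural Size Problem

The expressiveness theorem [20, Thm. 3] builds networks whose size is exponential in the dimension of the variables. This is unavoidable for arbitrary distributions. One might hope, however, that a compatible distribution with a small unconstrained generator also has a small constrained one.

Call $\mathcal G'$ *efficiently expressive* if every positive distribution that is compatible with $\mathcal G'$ and is sampled by a circuit of size $s$ has, for every $\varepsilon$, a $\mathcal G'$-NCM of error at most $\varepsilon$ and size $\mathrm{poly}(s,\log(1/\varepsilon))$.

**Theorem 4** (Efficient Expressiveness). A diagram that contains a trap is efficiently expressive if and only if NEXP ⊆ P/poly. If the trap is adaptive, as in the napkin, the equivalence also holds with the error fixed at $\varepsilon_0$. ■

In other words, unless all of nondeterministic exponential time has polynomial-size circuits, some easily sampled napkin distributions have no polynomial-size proxy of constant error $\varepsilon_0$, however it is trained. Since the theorem is an equivalence, this assumption cannot be weakened.

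## 5 Conclusions

We classified the identifiable effects by whether a neural proxy for them can be fitted efficiently. Either the proxy can be chosen autoregressive (Thm. 1), or every valid architecture contains a trap (Thm. 2), and then both fitting and compact representation are intractable under standard assumptions (Thms. 3 and 4). In the first case, the proof says which edges to add before training. In the second, a method with general polynomial guarantees must restrict the distributions or give up fitting the whole SCM. Neural estimators that follow an identification formula, such as [13], take the latter route and are not covered by our lower bounds.

The lower bounds are worst-case statements about growing domains, so they are consistent with the experiments of [20]. We leave open how quickly the two cases can be told apart for several treatments, and the complexity of fitting a particular diagram that is trap-free but not sequential.

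## A Proofs

### A.1 Proof of Theorem 1

Let $\phi_i(v_{<i},\xi_i)$ be the sampler for $V_i$, with noise $\xi_i$. Put $\xi_i$ in the latent of a maximal clique containing $V_i$ and its later non-children.

The mechanism of $V_j$ computes $\hat v_1,\dots,\hat v_j$ in order and outputs $\hat v_j$. If $V_i$ is a parent of $V_j$, then $\hat v_i$ is its value. Otherwise $\xi_i$ is available, and $\hat v_i=\phi_i(\hat v_{<i},\xi_i)$. By induction on $i$, all mechanisms obtain $\hat v_i=V_i=\phi_i(V_{<i},\xi_i)$, so the model generates $P$.

For the last claim, apply this to the empirical distribution of $O(N/\varepsilon^2)$ samples, slightly smoothed if positivity is wanted. □

### A.2 Embedding a Protocol in a Trap

**Definition 4** (Protocol). A *protocol* consists of:

- finite sets of *questions* $z\in\mathcal Z$, *answers* $\alpha$, *queries* $q\in\mathcal Q$, and *symbols* $\sigma\in\Sigma$, where $\mathcal Z$ is identified with a cyclic group;
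- a finite group $\Gamma$ with one action on $\Sigma$ for each query, and hence an action on *tables* $\tau:\mathcal Q\to\Sigma$;
- laws $\mu_{z,q}(\alpha,\sigma)$ whose $\alpha$-marginal does not depend on $q$.

A *strategy* is a table $\tau_0$ and a function $\alpha(z,g)$ such that, for uniform $g\in\Gamma$ and all $z,q$, the pair $(\alpha(z,g),(g\tau_0)(q))$ has law $\mu_{z,q}$. ■

A protocol is run in one of two modes. In *oblivious* mode, $q$ is uniform. In *adaptive* mode, the answers are queries and $q=\alpha$. Type I traps use adaptive mode. Type II traps use oblivious mode, and may use adaptive mode if $B\to R$. The *loss* of a table is
$$\ell(\tau,z)=\min_\alpha\ \Pr_q\big[\mu_{z,q}(\alpha,\tau(q))=0\big],\qquad \ell(\tau)=\frac1{|\mathcal Z|}\sum_z\ell(\tau,z).$$

Fix a trap and a directed path from $R$ to $C$ in its subgraph. Call the interior vertices of this path *wires*. By Def. 3, no wire lies on the bidirected path. Pads between $B$ and $C$ are *left* pads, and the others are *right* pads. Define a distribution $P_0$ as follows.

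1. Draw independently and uniformly a question $z$, an element of $\Gamma$ for each left pad, and an element of $\mathcal Z$ for each right pad. Let $h$ be the product of the left pads, in order from $B$ to $C$. Set $E$ to $z$ minus the sum of the right pads.
2. Draw $\alpha$ from its law given $z$. In type I, set $B=\alpha$. In type II, set $B=(z,\alpha)$, and toss a fair coin to decide whether $R$ is a blank $\bot$ or a query. The query is the answer shown by $B$ in adaptive mode, and is uniform in oblivious mode.
3. Each wire copies its predecessor. If $\bot$ reaches $C$, set $C$ to a fixed symbol $\sigma_0$. If $q$ reaches $C$, draw $\sigma\sim\mu_{z,q}(\cdot\mid\alpha)$ and set $C=h^{-1}\sigma$, using the action for $q$.
4. All other variables are binary and equal to $0$.

Define $P_\eta$ by the same procedure, except that each variable, independently with probability $\eta$, is replaced by a uniform value before being passed on. The quantities $z$, $\alpha$, $h$, and the sum of the right pads still refer to the original draws. Then
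$$P_\eta\ge\eta^n/N,\qquad \mathrm{TV}(P_\eta,P_0)\le n\eta .$$
Sampling $P_\eta$ requires $\mu$ but does not require a strategy.

**Lemma 1** (Realization). If the protocol has a strategy, then $P_\eta$ is generated by a $\mathcal G'$-model whose mechanisms use only the strategy, group operations, and copying, with added noise. ■

*Proof.* Put independent uniform $g_1,\dots,g_k\in\Gamma$ on the bidirected edges from $B$ to $C$, and independent uniform $z_1,\dots,z_l\in\mathcal Z$ on those from $B$ to $E$. The $j$-th left pad outputs $g_jg_{j+1}^{-1}$, the $j$-th right pad outputs $z_j-z_{j+1}$, and $E$ outputs $z_l$. The vertex $B$ uses $z=z_1$ and $\alpha(z_1,g_1)$. On query $q$, the vertex $C$ outputs $(g_k\tau_0)(q)$.

The pads, $z_1$, and $g_1$ are independent and uniform. Since $h=g_1g_k^{-1}$, we have $C=h^{-1}(g_1\tau_0)(q)$, which has the law required in step 3. The remaining steps and the noise are local. □

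Conversely, any $\mathcal G'$-model on these domains defines a random table. Draw its latents, hold the variables of step 4 at $0$, and compute the pads. Let $\tau(q)$ be $h$ applied to the output of $C$'s mechanism when $R$ and all wires are set to $q$. For an NCM and fixed latents, $\tau$ is computed by the mechanisms and a constant number of group operations.

**Lemma 2** (Extraction). If a $\mathcal G'$-model is within distance $\varepsilon$ of $P_0$, then its table satisfies $\mathbb E\,\ell(\tau)\le40\varepsilon$. ■

*Proof.* Replace the mechanisms of the wires by exact copying, and those of the variables in step 4 by $0$. The output changes only when the original output violated one of these equalities, which has probability at most $\varepsilon$. The new model is therefore within $\delta=2\varepsilon$ of $P_0$, and it has the same table. We work in this model.

We use the following consequence of the triangle inequality. If $P_0$ prescribes a kernel for some observed quantity given another, then redrawing the former from that kernel changes their joint law by at most $2\delta$.

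Let $\omega$ be the vector of pads. By Def. 3, every nonconstant parent of a pad is a pad, and every nonconstant parent of $C$ is a pad, a wire, or $R$. So $\tau$ is well defined, and it is a function of $\omega$ and the set $\Lambda$ of latents read by $C$ or a left pad.

Since the path is chordless, neither $E$ nor a right pad reads $\Lambda$. The event $\omega=\omega_0$ says that each pad's mechanism, evaluated at $\omega_0$, returns its value in $\omega_0$. It is thus the intersection of an event on $\Lambda$ with an event on the other latents. Hence
$$\text{given }\omega,\text{ the table }\tau\text{ is independent of the latents outside }\Lambda. \tag{2}$$

*Type I.* Define $z$ as $E$ plus the right pads, and let $\alpha=B$. Since $\tau(\alpha)=hC$, the event $\mu_{z,\alpha}(\alpha,\tau(\alpha))=0$ is observable and null under $P_0$. Thus $\mathbb E\,\ell(\tau,z)\le\delta$. The nonconstant parents of $E$ are pads, so $z$ and $\tau$ are independent given $\omega$, by (2). Under $P_0$, $z$ is uniform given $\omega$. Redrawing it gives $\mathbb E\,\ell(\tau)\le3\delta$.

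*Type II.* Write $B=(z,\alpha)$. Let $\mathbf U^\circ$ be the latents read by the path vertices other than $E$. They determine $\omega$, $B$, and $\tau$. The vertex $R$ reads none of them, and its nonconstant parents are among $B$ and the pads. So the law of $R$ given $\mathbf U^\circ$ depends only on $(\omega,B)$, and redrawing $R$ as in step 2 changes the law of $(\mathbf U^\circ,R)$ by at most $2\delta$.

The event that $R\ne\bot$ and $\mu_{z,R}(\alpha,\tau(R))=0$ is observable and null under $P_0$. It has probability at most $\delta$, and at most $3\delta$ after redrawing. Hence
$$\mathbb E\,\ell(\tau,z)\le6\delta. \tag{3}$$

Let $z^*$ be the sum of the right pads and the output of $E$'s mechanism when $R$ and the wires are set to $\bot$ and $C$ is set to $\sigma_0$. As $B$ is not a parent of $E$, $z^*$ is a function of $\omega$ and latents of $E$. Under $P_0$, $R=\bot$ implies that $C=\sigma_0$ and that $z$ is $E$ plus the right pads. Therefore
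$$\Pr[R=\bot,\ z\ne z^*]\le\delta. \tag{4}$$

Suppose first that $R$ is not a spouse of $E$. Then the latents of $E$ may be added to $\mathbf U^\circ$, and redrawing $R$ in (4) gives $\Pr[z\ne z^*]\le6\delta$. So $\mathbb E\,\ell(\tau,z^*)\le12\delta$, and $(\omega,z^*)$ is within $8\delta$ of $\omega$ paired with an independent uniform question. By (2), $\mathbb E\,\ell(\tau)\le20\delta$.

Otherwise $B$ is not a parent of $R$, so $(z^*,R)$ is independent of $\tau$ given $\omega$, by (2). For a fixed question $z'$, put $\psi(\omega,z')=\mathbb E[\ell(\tau,z')\mid\omega]$. Then (3) and (4) give
$$\mathbb E[\psi(\omega,z)\mathbb 1_{R=\bot}]\le\delta+\mathbb E[\psi(\omega,z^*)\mathbb 1_{R=\bot}]=\delta+\mathbb E[\ell(\tau,z^*)\mathbb 1_{R=\bot}]\le8\delta .$$
Under $P_0$, the pair $(z,\mathbb 1_{R=\bot})$ is uniform given $\omega$. Redrawing it gives $\frac12\mathbb E\,\ell(\tau)\le10\delta$. □

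### A.3 Two Zero-Knowledge Protocols

**The coloring protocol.** Let $H$ be a loopless multigraph with $m$ edges. For a coloring $\chi$ with values in $\mathbb F_3$, let $\mathrm{viol}(\chi)$ be the fraction of monochromatic edges.

A *cell* is an edge $(u,v)$ or a vertex $v$, which we treat as $(v,v)$. The queries are the pairs $(\text{cell},i)$ with $i\in\{0,1\}$, and $\Sigma=\mathbb F_3^2$.

Embed the vertices in the smallest sufficiently large field $\mathbb F$ of characteristic $3$. For an $\mathbb F_3$-linear functional $\kappa$ on $\mathbb F^4$, write $\kappa(v)=\kappa(1,v,v^2,v^3)$. By the Vandermonde determinant, a uniform $\kappa$ takes independent uniform values on any four vertices.

The group $\Gamma$ consists of the triples $(\rho,\kappa,c)$ with $\rho=\pm1$ and $c\in\mathbb F_3$, under the product $(\rho\rho',\kappa+\rho\kappa',c+\rho c')$. It has $6|\mathbb F|^4$ elements. Its action for the query $((u,v),i)$ is
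$$(t,t')\mapsto(\rho t+\kappa(u)+ic,\ \rho t'+\kappa(v)+ic).$$

Given a proper coloring $\chi$, put $\tau_0((u,v),i)=(i\chi(u),i\chi(v))$. The table $\tau=g\tau_0$ then displays the shares $\kappa(v)+i\chi'(v)$, where $\chi'=\rho\chi+c$.

The joint law of any two entries of $\tau$ does not depend on $\chi$. Indeed, two queries involve at most four vertices, whose masks $\kappa(v)$ are independent. The color $\chi'(v)$ matters only when $v$ lies in both cells and the two indices $i$ differ. If there is one such vertex, its color is uniform. If there are two, they form an edge, and their colors are a uniform distinct pair. We take this description as the definition of the *pair laws*, whether or not $H$ is colorable.

Each edge $e=(u,v)$ has five *tests* $(q_1,q_2)$, namely
$$((e,0),(e,1)),\qquad ((e,i),(u,i)),\qquad ((e,i),(v,i))\qquad(i=0,1).$$
A question is $z=(q_1,q_2,a)$, where $(q_1,q_2)$ is a test and $a\in\Sigma$. There are $45m$ questions. The answer is $q_1$ if $\tau(q_1)\ne a$, and $q_2$ otherwise. The pair law of $(q_1,q)$ thus defines $\mu_{z,q}$, and a proper coloring gives a strategy.

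For an arbitrary table $\tau$, let $\chi_\tau(v)$ be the first coordinate of $\tau(v,1)-\tau(v,0)$. If the values of $\tau$ on all five tests of $e$ lie in the supports of their pair laws, then $\chi_\tau$ colors $e$ properly. If they do not for some test $(q_1,q_2)$, take $z=(q_1,q_2,\tau(q_1))$. Then $\mu_{z,\alpha}(\alpha,\tau(\alpha))=0$ for every $\alpha$. Consequently,
$$\mathrm{viol}(\chi_\tau)\le45\,\ell(\tau)\ \text{ (adaptive)},\qquad \mathrm{viol}(\chi_\tau)\le45\,|\mathcal Q|\,\ell(\tau)\ \text{ (oblivious)}. \tag{5}$$

**The bilinear protocol.** Let $\beta:\mathbb F_2^d\times\mathbb F_2^d\to\mathbb F_2^k$ be bilinear, and let $c\in\mathbb F_2^k$. Deciding whether $\beta(p,p')=c$ has a solution is NP-hard. The equations $p_0p_0'=1$ and $p_ip_0'+p_0p_i'=0$ force $p=p'$, so any system of quadratic equations over $\mathbb F_2$ can be expressed.

Take $\mathcal Z=\mathcal Q=\mathbb F_2$, in oblivious mode. Under $\mu_{z,q}$, the answer $(b,t)$ and the symbol $(a,r)$ are uniform in $\mathbb F_2^d\times\mathbb F_2^k$ subject to
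$$r+t=\beta(a,b)+qzc. \tag{6}$$
Let $\Gamma$ consist of the maps $(a,r)\mapsto(a+a',\,r+\beta(a,b')+r')$, indexed by triples $g=(a',b',r')$. Composition corresponds to the group law
$$(a',b',r')(a'',b'',r'')=(a'+a'',\ b'+b'',\ r'+r''+\beta(a'',b')).$$

A solution $(p,p')$ gives the strategy
$$\tau_0(q)=(qp,0),\qquad \alpha(z,g)=\big(b'+zp',\ r'+\beta(a',b'+zp')\big).$$
Indeed, $(g\tau_0)(q)=(a'+qp,\ r'+q\beta(p,b'))$. So $(a,b,r)$ is uniform, and (6) follows by expanding $\beta(a'+qp,b'+zp')$.

The loss of a table is a multiple of $1/4$. If it is zero, there are answers $(b_z,t_z)$ satisfying (6) with both entries $\tau(q)=(a_q,r_q)$. Summing the four equations gives $\beta(a_0+a_1,b_0+b_1)=c$. Thus a table of loss zero yields $p=a_0+a_1$, and $p'$ follows by Gaussian elimination.

### A.4 Proofs of Theorems 3 and 4

**Fact 2** (PCP theorem and its scaled-up form; see [1, Ch. 11]). There is $\gamma\in(0,1)$ such that it is NP-hard to distinguish 3-colorable multigraphs from those in which every coloring has $\mathrm{viol}\ge\gamma$. The problem is NEXP-hard when the multigraph is given by a circuit mapping an edge index to its endpoints. ■

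This form follows from NP = PCP(log, 1) and NEXP = PCP(poly, 1). Replace the test made on each random string by the usual constant-size coloring gadget, with its own copy of the palette edges, and repeat edges so that all gadgets have the same size.

**Fact 3** ([10]; see also [19]). NEXP ⊆ P/poly if and only if NEXP = MA. If this holds, every exponential-time verifier has, on each input that it accepts, a witness that is the truth table of a polynomial-size circuit. ■

Set $\varepsilon_0=\gamma/7200$. For target error $\varepsilon$, we always take $\eta=\varepsilon/n$. By Lemma 2, a model within $\varepsilon$ of $P_\eta$ then satisfies
$$\mathbb E\,\ell(\tau)\le80\varepsilon. \tag{7}$$

*Proof of Thm. 3(a).* Given $H$, embed the coloring protocol and take $\varepsilon=1/(7200\,m|\mathcal Q|)$. The numbers $N$, $1/\varepsilon$, and $1/\min P_\eta$ are polynomial in the size of $H$, and the table of $P_\eta$ is computable in polynomial time. If $H$ is colorable, Lemma 1 shows that a polynomial-size NCM generates $P_\eta$.

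Run the learner for its allotted time, draw a table from its output, and accept if $\chi_\tau$ is proper. A noncolorable graph is never accepted. For a colorable graph, when the learner succeeds, (5) and (7) give $\mathbb E\,\mathrm{viol}(\chi_\tau)\le1/(2m)$, so $\chi_\tau$ is proper with probability at least $1/2$. Hence NP = RP. □

*Proof of Thm. 3(b).* For a type I trap, embed the coloring protocol for an instance of Fact 2. All conditionals can be computed from the polynomial-size table of $P_\eta$. When the learner succeeds, $\mathbb E\,\mathrm{viol}(\chi_\tau)\le3600\varepsilon_0=\gamma/2$. So with probability at least $1/2$ we obtain a coloring with $\mathrm{viol}<\gamma$, which certifies a yes-instance.

For a type II trap, embed the bilinear protocol. Condition on $z$, the right pads, the values of $R$ and the wires, and the set of variables hit by noise. There are constantly many cases. In each, the left pads, the answer shown by $B$, and $C$ are either independent, each uniform or constant, or else uniform subject to (6) with $\sigma=hC$. The last coordinate of each of them enters (6) additively, so in the latter case every proper subset of them is uniform. All conditionals can therefore be evaluated and sampled by polynomial-size circuits, which are built without a solution.

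If a solution exists, Lemma 1 gives a polynomial-size NCM. When the learner succeeds, (7) gives $\mathbb E\,\ell(\tau)\le1/8$. So with probability at least $1/2$ the loss is zero, and we recover and check a solution. For both types, NP = RP. □

*Proof of Thm. 4.* Suppose $\mathcal G'$ is efficiently expressive. Embed the coloring protocol for a circuit-described instance $H$ of Fact 2. Use adaptive mode and $\varepsilon=\varepsilon_0$ if the trap is adaptive, and oblivious mode and $\varepsilon=\varepsilon_0/|\mathcal Q|$ otherwise. Then $\log(1/\varepsilon)$ is polynomial, and the procedure defining $P_\eta$ is a polynomial-size sampler.

If $H$ is colorable, $P_\eta$ is positive and compatible by Lemma 1, so it has a polynomial-size NCM of error at most $\varepsilon$. By (5) and (7), some value of the latents gives $\mathrm{viol}(\chi_\tau)\le\gamma/2$. Fixing that value yields a polynomial-size circuit for $\chi_\tau$. Merlin can send this circuit, and Arthur can distinguish $\mathrm{viol}\le\gamma/2$ from $\mathrm{viol}\ge\gamma$ by sampling edges. Thus NEXP = MA, and NEXP ⊆ P/poly by Fact 3.

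Conversely, suppose NEXP ⊆ P/poly, and let $P$ be compatible with a sampler of size $s$, so that $N\le2^s$. The distribution $P$ is an average of its conditionals given any one latent. Applying Carathéodory's theorem to one latent at a time, as in [14], we may assume that each takes at most $N$ values. Rounding their probabilities lets us generate each from $O(\log(N/\varepsilon))$ fair bits, with total error at most $\varepsilon$.

The truth tables of the resulting mechanisms have length exponential in $s+\log(1/\varepsilon)$. Given the sampler, and $\lceil\log(1/\varepsilon)\rceil$ in unary, a verifier can compute the error of such tables exactly in exponential time. By Fact 3, some accepted tables are computed by a polynomial-size circuit, which provides the mechanisms of the required NCM. □

### A.5 Proofs of Theorem 2 and Corollary 1

Two sets *touch* if they intersect or a bidirected edge joins them. Write $\partial\mathbf S$ for the set of vertices outside $\mathbf S$ with a spouse in $\mathbf S$. We begin with three ways of finding a trap.

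**Lemma 3.** A diagram contains a trap if one of the following holds in some induced subgraph.

(a) Two connected sets $\mathbf A_1,\mathbf A_2$ do not touch, and $B\in\partial\mathbf A_1\cap\partial\mathbf A_2$. The set $\mathbf A_1$ contains a sink of the subgraph and no descendant of $B$, while $\mathbf A_2$ contains a descendant of $B$.

(b) $B$ is an interior vertex of a chordless bidirected path $\pi$ and has no child on $\pi$. A set $\mathbf R$ does not touch $\pi$ and contains no ancestor of $B$. One end of $\pi$ is a descendant of $\mathbf R$, and the other is a descendant of $\mathbf R$ or a sink of the subgraph.

(c) $B$ and $\pi$ are as in (b), and one end $E$ is a sink of the subgraph. A vertex $R$ off $\pi$ is an ancestor of the other end, has no spouse on $\pi$ except $E$, and is neither a child nor an ancestor of $B$. ■

*Proof.* For (a), take a shortest bidirected path from $B$ through $\mathbf A_1$ to the sink, and a shortest one from $B$ through $\mathbf A_2$ to a proper descendant of $B$. Together they form a type I trap.

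For (b), and for (c) with $\mathbf R=\{R\}$, walk from $B$ along $\pi$ in each direction. Stop at the first descendant of $\mathbf R$, or at the end if there is none. Name the stopping points $C$ and $E$ so that $C$ is a descendant of $\mathbf R$ and $E$ is not an ancestor of $C$. Acyclicity permits this if both are descendants, and otherwise the non-descendant is a sink. In (c), the sink keeps the name $E$ if it is a stopping point.

Choose a directed path from some $R\in\mathbf R$ to $C$, and pass to the subgraph induced by it and the shortened $\pi$. The vertex $E$ has no child on the directed path, as it is not an ancestor of $C$. It has no child among the interior vertices, as these are not descendants of $\mathbf R$, while $E$ is such a descendant or a sink. The other conditions of type II hold by hypothesis. □

In Lemmas 4–6, $\mathcal G$ has no trap and $Q$ is identifiable from $\mathcal G$.

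**Lemma 4.** Every connected set that meets $\mathbf T$ has a sink in $\mathbf T$. ■

*Proof.* Let $\mathbf F$ be a counterexample. It remains one after adding every c-component of $\mathcal G[\mathbf D]$ that it meets. We work in $\mathcal G[\mathbf F]$.

Let $\Delta_1,\dots,\Delta_r$ be the c-components of $\mathcal G[\mathbf D]$ that contain sinks of $\mathbf F$. By Fact 1, $r\ge2$. Let $\mathbf S_j$ be the c-component of $\mathcal G[\mathrm{An}(\Delta_j)]$ containing $\Delta_j$. No vertex of $\partial\mathbf S_j$ is an ancestor of $\mathbf S_j$, since it would then belong to $\mathbf S_j$.

*Step 1: two of the $\mathbf S_j$ touch.* Suppose not. For $i\ne j$, let $\mathbf L_{ij}$ be the c-component containing $\mathbf S_j$ after $\mathbf S_i\cup\partial\mathbf S_i$ is deleted. Let $\mathbf L=\mathbf L_{ij}$ be a largest one, and choose $B\in\partial\mathbf L$.

We have $\partial\mathbf L\subseteq\partial\mathbf S_i$, so $\partial\mathbf L$ meets no $\mathbf S_k$. Hence each $\mathbf S_k$ either lies in $\mathbf L$ or does not touch it. In the second case $B\in\partial\mathbf S_k$, since otherwise $\mathbf L\cup\{B\}\subseteq\mathbf L_{kj}$. So $B$ is an ancestor of no $\mathbf S_k$ outside $\mathbf L$, and a sink descending from $B$ must lie in $\mathbf L$. Lemma 3(a), applied to $\mathbf S_i$ and $\mathbf L$, gives a trap.

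*Step 2: links.* Call $(\mathbf W,\Delta,\Delta')$ a *link* if:

- $\Delta,\Delta'\subseteq\mathbf W$ are connected subsets of different c-components of $\mathcal G[\mathbf D]$, and each contains a sink of $\mathbf W$;
- in $\mathcal G[\mathbf W]$, every vertex is an ancestor of $\Delta\cup\Delta'$, and some bidirected path joins $\Delta$ to $\Delta'$.

By Step 1, some $(\mathrm{An}(\Delta_i\cup\Delta_j),\Delta_i,\Delta_j)$ is a link. In any link, with all relations taken in $\mathcal G[\mathbf W]$:

($*$) Every interior vertex of a shortest bidirected path from $\Delta$ to $\Delta'$ is an ancestor of both sets.

Otherwise, by symmetry, let $B$ be the first interior vertex that is not an ancestor of $\Delta$. It has a descendant in $\Delta'$. Lemma 3(a) then applies to $\Delta$ together with the earlier vertices, and $\Delta'$ together with the later ones.

Follow such a path from $\Delta$, and continue inside $\Delta'$ to a sink. Let $E'$ be the first vertex that is not an ancestor of $\Delta$. By ($*$), $E'\in\Delta'$, so $(\mathrm{An}(\Delta)\cup\{E'\},\Delta,\{E'\})$ is a link. Repeating this from the other side gives a link whose two sets are singletons.

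*Step 3: a minimal link contains a trap.* Take a link $(\mathbf W,\{E\},\{E'\})$ with $\mathbf W$ minimal, and a shortest bidirected path $\pi$ from $E$ to $E'$. Let $\mathbf B$ be the set of interior vertices with no child on $\pi$. The path together with the descendants of $\mathbf B$ is again a link. By minimality, every vertex off $\pi$ descends from $\mathbf B$.

The interior of $\pi$ meets $\mathbf T$, because its ends lie in different c-components of $\mathcal G[\mathbf D]$. By ($*$), $\mathrm{An}(E)$ contains $\pi\setminus\{E'\}$. Its only sink is $E$, so by Fact 1 it is not connected. Thus $E$ has an ancestor $Z$ off $\pi$ with no spouse in $\pi\setminus\{E'\}$.

This $Z$ is a proper descendant of some member of $\mathbf B$, so Lemma 3(b) gives a trap unless $Z\leftrightarrow E'$. Likewise, $E'$ has an ancestor $Z'$ off $\pi$ whose only spouse on $\pi$ is $E$. In particular $Z\ne Z'$, and by symmetry we may assume that $Z'$ is not a descendant of $Z$.

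If every member of $\mathbf B$ were a parent or a descendant of $Z$, then $\pi$ together with the descendants of $Z$ would be a link omitting $Z'$, contrary to minimality. So some $B\in\mathbf B$ is neither, and Lemma 3(c) with $R=Z$ gives a trap. □

For $\mathbf K\subseteq\mathbf T$, call a member of $\mathbf K$ *free in* $\mathbf K$ if it has no child in its own c-component of $\mathcal G[\mathbf K\cup\mathbf D]$. By Lemma 4, every nonempty $\mathbf K$ has a free vertex.

**Lemma 5.** $\mathbf T$ can be ordered as $T_1,\dots,T_k$, with ancestors first, so that each $T_i$ is free in $\mathbf T_i=\{T_1,\dots,T_i\}$. ■

*Proof.* Let $\mathbf K\subseteq\mathbf T$ be nonempty and contain all $\mathbf T$-ancestors of its members. It suffices to find a free vertex with no proper descendant in $\mathbf K$, put it last, and recurse.

Fix a sequence that empties $\mathbf K$ by deleting one currently free vertex at a time. Choose $A$ free in $\mathbf K$ with no proper descendant free in $\mathbf K$. Suppose that $A$ has a proper descendant $A'\in\mathbf K$, and let $\mathbf S$ be the c-component of $A'$ in $\mathcal G[\mathbf K\cup\mathbf D]$.

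If $A\notin\mathbf S$, let $R=A$. Otherwise, let $R$ be the child of $A$ on a directed path to $A'$, which is outside $\mathbf S$ because $A$ is free. In both cases $R\in(\mathbf K\cup\mathbf D)\setminus\mathbf S$, so $R$ has no spouse in $\mathbf S$.

Let $T$ be the first descendant of $R$ in $\mathbf S\cap\mathbf K$ to be deleted. It is a proper descendant of $A$, so it is not free initially. Let $B$ be the vertex whose deletion first makes it free.

Just before that deletion, a chordless bidirected path $\pi\subseteq\mathbf S$ joins $T$ to one of its children, and $\pi$ must contain $B$. As $B$ is deleted before $T$, it is not a descendant of $R$. Both ends of $\pi$ are descendants of $R$, so $B$ is interior. As $B$ is free at that moment, it has no child on $\pi$. Lemma 3(b) gives a trap, a contradiction. □

Extend this order to a topological order of $\mathbf V$ by placing each $D\in\mathbf D$ between $T_j$ and $T_{j+1}$, where $T_j$ is its last ancestor in $\mathbf T$. Vertices with no such ancestor come first, and each group is ordered topologically. Let $\mathbf S_i$ now denote the c-component of $T_i$ in $\mathcal G[\mathbf T_i\cup\mathbf D]$, and let $\mathbf L_i\subseteq\mathbf D$ be the set of its members that come after $T_i$.

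**Lemma 6.** Each $\mathbf L_i$ lies in a single c-component of $\mathcal G[\mathbf D]$. ■

*Proof.* We first show that each $D\in\mathbf L_i$ has an ancestor $R_D$ that does not touch $\mathbf S_i$ and is not an ancestor of $\mathbf T_i$. Let $T_j$, $j\ge i$, be the last $\mathbf T$-ancestor of $D$.

- If $\mathbf S_i\subseteq\mathbf S_j$, take the child of $T_j$ on a directed path to $D$. It lies in $\mathbf D$ by the choice of $j$, and outside $\mathbf S_j$ by freeness. Its descendants in $\mathbf T$ come after $T_j$.
- Otherwise, $j>i$ and $\mathbf S_i$ lies in another c-component of $\mathcal G[\mathbf T_j\cup\mathbf D]$. Take $R_D=T_j$.

Suppose $D,D'\in\mathbf L_i$ lie in different c-components of $\mathcal G[\mathbf D]$. A chordless bidirected path between them in $\mathbf S_i$ meets $\mathbf T$. By Lemma 4, it has a sink $B\in\mathbf T_i$, which is interior. Lemma 3(b) with $\mathbf R=\{R_D,R_{D'}\}$ gives a trap. □

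*Proof of Thm. 2.* A sequential diagram has no trap. Otherwise, embed the coloring protocol for the complete graph $K_4$. Thm. 1 realizes $P_0$ exactly, and Lemma 2 with (5) then yields a proper 3-coloring of $K_4$. So (i) and (ii) exclude each other.

Now let $(\mathcal G',\mathbf X')$ be a valid architecture without a trap, and let $\mathbf D',\mathbf T'$ be the corresponding sets. Since $\mathbf X'$ avoids $\mathbf D$, we have $\mathbf D\subseteq\mathbf D'$, and hence $\mathbf X\subseteq\mathbf T'\subseteq\mathbf T$. Apply Lemmas 5 and 6 to $\mathcal G'$, and form $\mathcal G^*$ from it in two steps:

1. make each $\{T_i\}\cup\mathbf L_i$ a bidirected clique;
2. add a directed edge from each vertex to each later vertex, except from $T_i$ to $\mathbf L_i$.

By freeness, $\mathcal G'$ has no edge from $T_i$ to $\mathbf L_i$. So in $\mathcal G^*$ the later non-children of $T_i$ are exactly $\mathbf L_i$, and the vertices of $\mathbf D'$ have none. Thus $\mathcal G^*$ is sequential.

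The new edges do not change the c-components on any $\mathbf T_i\cup\mathbf D'$. An edge within some $\mathbf L_j$ joins vertices already connected in $\mathbf D'$, by Lemma 6. An edge between $T_j$ and $\mathbf L_j$, for $j\le i$, joins vertices already connected in $\mathbf T_j\cup\mathbf D'$.

Let $\mathbf F$ be connected in $\mathcal G^*$ and meet $\mathbf T'$, and let $T_i$ be its last member in $\mathbf T'$. Then $\mathbf F\subseteq\mathbf S_i$, so all later members of $\mathbf F$ lie in $\mathbf L_i$, and $T_i$ is a sink of $\mathbf F$. By Fact 1, $P(\mathbf d'\mid do(\mathbf t'))$ is identifiable from $\mathcal G^*$, and so is its margin on $\mathbf Y$. Therefore $(\mathcal G^*,\mathbf T')$ is a valid sequential architecture. □

*Proof of Corol. 1.* Let $\mathbf A=\mathrm{An}(\mathbf Y)$. Suppose some valid architecture has no trap, and apply Lemma 5 to it, with $X=T_i$. Every vertex of $\mathbf A$ lies in $\mathbf D$ or is an ancestor of $X$, so $\mathbf A\subseteq\mathbf T_i\cup\mathbf D'$. Since $X$ is free in $\mathbf T_i$, no bidirected path in $\mathbf A$ joins it to a child.

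Conversely, suppose there is no such path. Choose a topological order that starts with $\mathbf A$. Let $\mathbf L$ be the set of vertices after $X$ in its c-component of $\mathcal G[\mathbf A]$, taken to be empty if $X\notin\mathbf A$. Make $\{X\}\cup\mathbf L$ a clique, and add all forward directed edges except those from $X$ to $\mathbf L$. The result is sequential.

A connected set whose sinks lie in $\mathbf A$ is contained in $\mathbf A$, since its last vertex is a sink. If such a set contains $X$, then $X$ is one of its sinks. By Fact 1, the effect of $X$ on $\mathbf A\setminus\{X\}$, and hence on $\mathbf Y$, is identifiable in the new diagram. So case (i) holds. □
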